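# A SHORT CONVERGENCE PROOF FOR THE AUXILIARY PROBLEM PRINCIPLE WITH NONSYMMETRIC AUXILIARY OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theorem of Renaud and Cohen concerns the computation of a zero of a maximal monotone operator in a Hilbert space. The auxiliary operator is the sum of a strongly monotone gradient, Lipschitz on bounded sets, and of a perturbation tied to the main operator by a Dunn-type inequality. A short proof of the whole theorem is given, for its full range of stepsizes and without any continuity assumption on the perturbation. The auxiliary problems are solved by a contraction. All the convergence statements follow from one summation around a closed polygon, and no Lyapounov function is needed.

If, in addition, the inverse of the main operator is Lipschitz at the origin, the same estimate yields R-linear convergence, even when the gradient part is nonlinear.

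## 1. Introduction

Let $\Psi$ be a maximal monotone operator on a real Hilbert space $X$. Renaud and Cohen [11] proposed to solve the inclusion $0\in\Psi(x)$ by the iteration

$$\Xi(x^k)\in\Xi(x^{k+1})+\varepsilon\Psi(x^{k+1}),\qquad \Xi=K'+\varepsilon\Sigma, \tag{1.1}$$

where

- $\varepsilon>0$ is the stepsize;
- $K'$ is the derivative of a convex function, and is Lipschitz on bounded sets and strongly monotone on the domain of $\Psi$;
- $\Sigma$ is a single-valued operator, which need be neither a derivative nor monotone.

With $\Sigma=0$, this is the proximal algorithm [13], in the form based on Bregman functions [6]. With $\Psi=\Psi_1+\Psi_2$ and $\Sigma=-\Psi_1$, it is a forward-backward method, of the kind produced by Cohen's Auxiliary Problem Principle [4, 5]. The main result of [11], Theorem 3.4, assumes that the monotonicity of $\Psi$ dominates the variations of $\Sigma$ with some constant $A$ (see (3.2) below). It asserts that, for $\varepsilon<2/A$, the iterates are well defined and, if $\Psi$ has zeros, cluster weakly at zeros only. It also gives conditions for weak and for strong convergence.

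The proof in [11] has two parts. The solvability of (1.1) is derived from a maximality statement for sums with a nonmonotone hemicontinuous term. That statement is not valid in the generality in which it is given (see Remark A.3). Convergence is derived from a Lyapounov function made of a Bregman distance, a cross term of unknown sign and a quadratic correction. One estimate shows that this function is coercive and another that it decreases. The limits of two such functions are then compared to identify the weak limit.

The closest later work is that of Bùi and Combettes [3]. Their Corollary 3.5 recovers the theorem from a theory of forward-backward splitting in Banach spaces, based on a different Lyapounov sequence. In the present notation, it assumes that $-\Sigma$ and $\Psi+\Sigma$ are both maximal monotone. This leaves out operators such as $\Sigma(v,\pi)=(0,2v)$, which arise in the application to the Arrow-Hurwicz algorithm [11, §4.2]. Extensions of the scheme to inexact auxiliary problems and approximated data have been studied by Kaplan and Tichatschke [8] and by Langenberg [9].

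The purpose of this paper is to prove the complete theorem from two observations.

- If the unknown of (1.1) is taken to be $\Sigma(x^{k+1})$ instead of $x^{k+1}$, the auxiliary problem becomes a fixed point equation for a contraction. No maximality result involving $\Sigma$ is needed.
- The sum $\varepsilon\sum_{k=1}^n\langle\psi^k,x^k-x^\sharp\rangle$, where $x^\sharp$ is a zero and $\psi^k\in\Psi(x^k)$ is given by (1.1), equals, up to a constant, the discrete circulation of $\Xi$ around the polygon $x^\sharp,x^1,\dots,x^n,x^\sharp$. The circulation of $K'$ is negative, and one deduces a bound on this sum and on the sum of the squared sides. The inner sides are the steps of the algorithm, and the last side joins $x^n$ to $x^\sharp$. One inequality thus shows both that the steps vanish and that the iterates are bounded.

The tools are classical. The first observation adapts the usual fixed point treatment of Lipschitz perturbations of a maximal monotone operator [2, Lemme 2.4]. The sign of the circulation of $K'$ is Rockafellar's cyclic monotonicity [12], and for $\Sigma=0$ the summation is akin to the "be the leader" argument of online learning [7]. Loop integrals of nongradient auxiliary operators also occur, as error terms, in the work of Vyas and Bullins [14]. As in [3] and [11], the contribution of $\Sigma$ is absorbed by means of strong convexity and (3.2). The saving is that this is done only once, with no function to construct, bound from below and follow to its limit.

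The standard facts that we use are gathered in §2. The theorem is stated in §3, and a consequence for the convergence rate in §4. The proofs are in Appendices A and B, respectively.

## 2. Basic results

### 2.1. Notation

The scalar product and norm of $X$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Throughout, $M:X\to X$ is a bounded, symmetric, strongly monotone linear operator. The norms $\|x\|_M=\langle x,Mx\rangle^{1/2}$ and $\|u\|_{M^{-1}}=\langle u,M^{-1}u\rangle^{1/2}$ are equivalent to $\|\cdot\|$, and
$$|\langle u,x\rangle|\le\|u\|_{M^{-1}}\|x\|_M .$$

A bounded sequence lies in a closed ball of a separable closed subspace, on which the weak topology is compact and metrizable. It therefore has weak cluster points, and they are the weak limits of its subsequences.

### 2.2. Maximal monotone operators

Apart from Banach's fixed point theorem, only the following textbook results are quoted.

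**Proposition 2.1** (Ref. [1]). *Let $\Psi:X\to2^X$ be maximal monotone.*

(a) *The closure of $\mathrm{dom}\Psi$ is convex.*

(b) *If $\psi^k\in\Psi(x^k)$, $x^k\to x$ weakly and $\psi^k\to\psi$ strongly, then $\psi\in\Psi(x)$.*

(c) *If $F:X\to X$ is monotone and continuous and $F+\Psi$ is strongly monotone, then $(F+\Psi)^{-1}$ is single-valued and defined on all of $X$.*

In [1], (a) is Corollary 21.14 and (b) is Proposition 20.38. Statement (c) combines Corollaries 20.28 and 25.5(i) with Proposition 22.11(ii).

### 2.3. Cyclic monotonicity

**Proposition 2.2.** *Let $K:X\to\mathbb R$ be continuously differentiable and let $D\subset X$ have a convex closure. Suppose that $\langle K'(x)-K'(y),x-y\rangle\ge\|x-y\|_M^2$ for all $x,y\in D$. If $y^0,\dots,y^n\in D$ and $y^{n+1}=y^0$, then*

$$\sum_{k=0}^n\langle K'(y^k),y^{k+1}-y^k\rangle\le-\frac12\sum_{k=0}^n\|y^{k+1}-y^k\|_M^2. \tag{2.1}$$

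*Proof.* By continuity, the hypothesis holds on the closure of $D$, which contains the segment $[y^k,y^{k+1}]$. Integration along this segment gives
$$\langle K'(y^k),y^{k+1}-y^k\rangle\le K(y^{k+1})-K(y^k)-\tfrac12\|y^{k+1}-y^k\|_M^2 .$$
The values of $K$ cancel in the sum over $k$. □

## 3. Convergence of Algorithm (1.1)

**Assumption 3.1.** The operator $\Psi:X\to2^X$ is maximal monotone, $\varepsilon>0$, and $\Xi=K'+\varepsilon\Sigma$, where:

- $K:X\to\mathbb R$ is convex and differentiable, $K'$ is Lipschitz on bounded sets, and

$$\langle K'(x_1)-K'(x_2),x_1-x_2\rangle\ge\|x_1-x_2\|_M^2\qquad\text{for all }x_1,x_2\in\mathrm{dom}\Psi; \tag{3.1}$$

- $\Sigma:X\to X$ satisfies, for some $A>0$,

$$\|\Sigma(x_1)-\Sigma(x_2)\|_{M^{-1}}^2\le A\,\langle\psi_1-\psi_2,x_1-x_2\rangle\qquad\text{whenever }\psi_i\in\Psi(x_i),\ i=1,2. \tag{3.2}$$

**Theorem 3.2.** *Let Assumption 3.1 hold.*

(i) *If $\varepsilon<4/A$, then for each $x^k\in X$ exactly one $x^{k+1}$ satisfies (1.1).*

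*If $\varepsilon<2/A$ and $\Psi$ has a zero $x^\sharp$, then, for every $x^0\in X$:*

(ii) *the sequence $\{x^k\}$ is bounded, so that it has weak cluster points, and all of them are zeros of $\Psi$;*

(iii) *$\Sigma$ is constant on the zeros of $\Psi$, and $\Sigma(x^k)\to\Sigma(x^\sharp)$ and $\Xi(x^{k+1})-\Xi(x^k)\to0$ strongly;*

(iv) *if $K'$ is weak-to-weak continuous, $\{x^k\}$ converges weakly to a zero of $\Psi$;*

(v) *if $\Psi$ is strongly monotone, $x^\sharp$ is its only zero and $x^k\to x^\sharp$ strongly.*

**Remark 3.3.** Theorem 3.2 contains every assertion of [11, Theorem 3.4]. It does not require the hemicontinuity of $\Sigma$ assumed there, and in (i) the bound $2/A$ is relaxed to $4/A$.

## 4. Convergence rate

The next result plays no part in the proof of Theorem 3.2. It is a further consequence of the same estimate.

**Theorem 4.1.** *Let Assumption 3.1 hold with $\varepsilon<2/A$. Suppose that $\Psi$ has a zero $x^\sharp$ and that, for some $\nu>0$,*

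$$\|\psi\|\ge\nu\|x-x^\sharp\|\qquad\text{whenever }\psi\in\Psi(x). \tag{4.1}$$

*Then, for every $x^0\in X$, there exist $c>0$ and $\kappa\in(0,1)$ such that $\|x^k-x^\sharp\|\le c\,\kappa^k$ for all $k$.*

**Remark 4.2.** Conditions of type (4.1) come from the study of the proximal algorithm [10, 13]. By the Schwarz inequality, (4.1) holds if $\langle\psi,x-x^\sharp\rangle\ge\nu\|x-x^\sharp\|^2$ whenever $\psi\in\Psi(x)$. Theorem 4.1 therefore covers Theorems 5.5 and 5.12 of [11]. Both of these assume that $\Sigma$ is Lipschitz on bounded subsets of $\mathrm{dom}\Psi$, and the second also assumes that $K$ is quadratic. We do not seek the explicit rates obtained in [11] for special cases.

## Appendix: proofs

## Appendix A. Convergence

### A.1. The auxiliary problem

**Lemma A.1.** *Let Assumption 3.1 hold with $\varepsilon<4/A$. For each $w\in X$, exactly one $x$ satisfies $w\in\Xi(x)+\varepsilon\Psi(x)$.*

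*Proof.* By (3.1) and Proposition 2.1(c), $R=(K'+\varepsilon\Psi)^{-1}$ is single-valued and defined on $X$. The inclusion reads $x=R(w-\varepsilon\Sigma(x))$. Its solutions are thus the points $R(w-\varepsilon s)$, where $s$ is a fixed point of
$$T:X\to X,\qquad T(s)=\Sigma\big(R(w-\varepsilon s)\big).$$

Given $s_1,s_2\in X$, let $x_i=R(w-\varepsilon s_i)$, so that $K'(x_i)+\varepsilon\psi_i=w-\varepsilon s_i$ for some $\psi_i\in\Psi(x_i)$. Subtract these two equalities and take the scalar product with $x_1-x_2$. By (3.1) and (3.2),

$$\begin{aligned}\|x_1-x_2\|_M^2+\frac{\varepsilon}{A}\|T(s_1)-T(s_2)\|_{M^{-1}}^2&\le-\varepsilon\langle s_1-s_2,x_1-x_2\rangle\\&\le\|x_1-x_2\|_M^2+\frac{\varepsilon^2}{4}\|s_1-s_2\|_{M^{-1}}^2 .\end{aligned}$$

Hence $T$ is a contraction for $\|\cdot\|_{M^{-1}}$, with constant $\sqrt{\varepsilon A/4}<1$, and it has exactly one fixed point. □

### A.2. Summation around a polygon

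Let $\{x^k\}$ satisfy (1.1) and let $x^\sharp$ be any zero of $\Psi$. For $k\ge1$, set

$$\psi^k=\frac{\Xi(x^{k-1})-\Xi(x^k)}{\varepsilon}\in\Psi(x^k),\qquad g_k=\langle\psi^k,x^k-x^\sharp\rangle .$$

Since $0\in\Psi(x^\sharp)$, (3.2) gives

$$\|\Sigma(x^k)-\Sigma(x^\sharp)\|_{M^{-1}}^2\le A\,g_k. \tag{A.1}$$

In particular, $g_k\ge0$.

**Lemma A.2.** *Let Assumption 3.1 hold and suppose that $\theta=\sqrt{\varepsilon A/2}<1$. For every $n\ge1$,*

$$\varepsilon\sum_{k=1}^ng_k+\frac12\sum_{k=1}^{n-1}\|x^{k+1}-x^k\|_M^2+\frac12\|x^n-x^\sharp\|_M^2\le\frac{\langle\Xi(x^0)-\Xi(x^\sharp),x^1-x^\sharp\rangle}{1-\theta}. \tag{A.2}$$

*Proof.* Consider the closed polygon $(y^0,\dots,y^{n+1})=(x^\sharp,x^1,\dots,x^n,x^\sharp)$. Its vertices lie in $\mathrm{dom}\Psi$, and its sides are $d^k=y^{k+1}-y^k$. Put

$$G=\varepsilon\sum_{k=1}^ng_k,\qquad Q=\frac12\sum_{k=0}^n\|d^k\|_M^2,\qquad C=\langle\Xi(x^0)-\Xi(x^\sharp),x^1-x^\sharp\rangle .$$

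The definition of $\psi^k$ and a summation by parts give

$$G-C=\sum_{k=1}^n\langle\Xi(y^{k-1})-\Xi(y^k),y^k-x^\sharp\rangle=\sum_{k=0}^n\langle\Xi(y^k),d^k\rangle .$$

By Propositions 2.1(a) and 2.2, the contribution of $K'$ to the last sum is at most $-Q$. For that of $\varepsilon\Sigma$, use $\sum_kd^k=0$, the Schwarz inequality and (A.1):

$$\varepsilon\sum_{k=0}^n\langle\Sigma(y^k),d^k\rangle=\varepsilon\sum_{k=1}^n\langle\Sigma(x^k)-\Sigma(x^\sharp),d^k\rangle\le\sqrt{\varepsilon AG}\,\sqrt{2Q}\le\theta\,(G+Q).$$

Thus $(1-\theta)(G+Q)\le C$. Dropping the term $\frac12\|d^0\|_M^2$ from $Q$ gives (A.2). □

**Proof of Theorem 3.2.** Statement (i) is Lemma A.1 with $w=\Xi(x^k)$. From now on $\varepsilon<2/A$, that is, $\theta<1$.

*Statements (ii) and (iii).* By (3.2), $\Sigma$ takes the same value at any two zeros. The right-hand side of (A.2) does not depend on $n$. Hence $\{x^k\}$ is bounded, $x^{k+1}-x^k\to0$ and $\sum_kg_k<\infty$. Then $\Sigma(x^k)\to\Sigma(x^\sharp)$ by (A.1), and $K'(x^{k+1})-K'(x^k)\to0$ because $K'$ is Lipschitz on bounded sets. It follows that
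$$\varepsilon\psi^{k+1}=\Xi(x^k)-\Xi(x^{k+1})\to0.$$
By Proposition 2.1(b), every weak cluster point is a zero.

*Weak convergence.* Let $z_1$ and $z_2$ be weak cluster points. Both are zeros, so $\sum_kg_k$ converges with either of them in the role of $x^\sharp$. Therefore

$$\langle\Xi(x^0)-\Xi(x^n),z_1-z_2\rangle=\varepsilon\sum_{k=1}^n\langle\psi^k,x^k-z_2\rangle-\varepsilon\sum_{k=1}^n\langle\psi^k,x^k-z_1\rangle$$

has a limit. Since $\Sigma(x^n)$ converges, $\langle K'(x^n),z_1-z_2\rangle$ has a limit too. If $K'$ is weak-to-weak continuous, computing this limit along subsequences that tend weakly to $z_1$ and to $z_2$ gives $\langle K'(z_1)-K'(z_2),z_1-z_2\rangle=0$. By (3.1), $z_1=z_2$. The bounded sequence $\{x^k\}$ has a single weak cluster point, which proves (iv).

*Strong convergence.* If $\Psi$ is strongly monotone with constant $a>0$, it has at most one zero, and $a\|x^k-x^\sharp\|^2\le g_k\to0$. This proves (v). □

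**Remark A.3.** Lemma A.1 also repairs a step of the original proof. Proposition 2.6 of [11] asserts that $\Psi_1+\Psi_2$ is maximal monotone whenever it is monotone, $\Psi_1$ is maximal monotone and $\Psi_2:X\to X$ is hemicontinuous (weakly continuous along segments). The argument given there selects values of $\Psi_1$ along a segment which may leave $\mathrm{dom}\Psi_1$.

For a counterexample, take $X=\ell^2$ and $\Psi_1(x)=(jx_j)_{j\ge1}$ on the proper subspace $D=\{x:(jx_j)_{j\geq 1}\in\ell^2\}$. This monotone operator is maximal because $I+\Psi_1$ is onto. Let $\Psi_2$ be an algebraic linear extension of $-\Psi_1$ to $X$. It is affine along segments, hence hemicontinuous. The sum is the zero operator restricted to $D$, which is monotone but not maximal.

## Appendix B. Convergence rate

**Proof of Theorem 4.1.** Put $s^k=\Sigma(x^k)-\Sigma(x^\sharp)$ and $e_k=\|x^k-x^\sharp\|^2+\|s^k\|^2$. By Theorem 3.2, some ball contains $x^\sharp$ and all the iterates. Let $L$ be a Lipschitz constant of $K'$ on this ball. The positive constants $c_i$ below do not depend on $k$ or $m$.

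By (4.1), for $k\geq1$,
$$\varepsilon\nu\|x^k-x^\sharp\|\le\varepsilon\|\psi^k\|\le L\|x^k-x^{k-1}\|+\varepsilon\|s^{k-1}\|+\varepsilon\|s^k\| .$$
Together with (A.1), this gives
$$e_k\le c_1\big(\|x^k-x^{k-1}\|_M^2+g_{k-1}+g_k\big)\qquad(k\ge2).$$

Sum over $k\ge m+2$, and apply Lemma A.2 to the sequence started at $x^m$, with $n\to\infty$. Since $\|\Xi(x^m)-\Xi(x^\sharp)\|\le L\|x^m-x^\sharp\|+\varepsilon\|s^m\|$, we obtain

$$\sum_{k\ge m+2}e_k\le c_2\,\langle\Xi(x^m)-\Xi(x^\sharp),x^{m+1}-x^\sharp\rangle\le c_3\,(e_m+e_{m+1}).$$

The tails $E_m=\sum_{k\ge m}e_k$ are thus finite and satisfy $E_{m+2}\le c_3(E_m-E_{m+2})$, that is,
$$E_{m+2}\le\frac{c_3}{1+c_3}\,E_m .$$
As $\|x^m-x^\sharp\|^2\le E_m$, the claim holds with $\kappa=\big(c_3/(1+c_3)\big)^{1/4}$. □
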